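# What a Terminal State Costs Policy Iteration: Tight Bounds in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Summary

In a two-state discounted Markov Decision Process (MDP), the number of Policy Iteration (PI) steps is at most the number of actions. We ask what happens when the MDP also contains *passive* states, in which there is nothing to decide, such as a terminal state. We determine the worst-case order of the number of iterations for every fixed number $n\ge2$ of decision states with $k$ actions each.

## Contributions

1. With two decision states and a terminal state, the worst case is $\Theta(k^{3/2})$.
   **Context:** Without the terminal state it is $O(k)$ (Mustafin et al., 2025b).
2. With $n\ge3$ decision states and any number of passive states, PI takes at most $2n^2k^{n-1}$ iterations.
   **Context:** Earlier bounds in terms of $n$ and $k$ have order $k^n/n$ (Mansour & Singh, 1999; Hollanders et al., 2016).
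3. The exponent $n-1$ is optimal for every $n\ge3$.
   **Context:** The construction uses the discount transformation of Mustafin et al. (2025b).

## Abstract

We study Howard's Policy Iteration on MDPs with $n$ decision states, $k$ actions per decision state, and arbitrarily many states without a choice. For fixed $n$, the worst-case number of iterations is $\Theta(k^{3/2})$ if $n=2$ and $\Theta(k^{n-1})$ if $n\ge3$. Thus one terminal state can slow a two-state problem down by a factor of order $\sqrt k$, while from three decision states on, no number of passive states changes the exponent. For $n\geq 3$, the upper bound removes a factor of $k$ from the best previous dependence on the number of actions.

## 1 Introduction

### 1.1 History of the Problem and Previous Work

Policy Iteration (Howard, 1960) alternates between evaluating a policy and choosing an action of largest advantage in every state. It is Newton's method for the Bellman equation (Puterman & Brumelle, 1979), a connection that Madani (2002) used to bound its running time on special transition graphs. For a fixed discount factor $\gamma$ it is strongly polynomial (Ye, 2011; Hansen et al., 2013). When $\gamma$ is unrestricted, it can take exponentially many iterations in the number of states (Fearnley, 2010; Hollanders et al., 2012), even on deterministic MDPs (Zhong & Ye, 2026).

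Less is known about the dependence on the number of actions. Mansour & Singh (1999) proved the bound $O(k^n/n)$. Hollanders et al. (2016) improved the constant and showed that their bound is optimal for a natural combinatorial relaxation of PI. For MDPs with terminal states, Ashutosh et al. (2020) gave a lower bound of $\Omega(k^{n/2})$ for a specially designed switching rule, and of $\Omega(kn)$ for the rule that takes the improving action of least index. They obtained no such bound for the largest-advantage rule.

The closest work is Mustafin et al. (2025b), which builds on the action geometry of Mustafin et al. (2025a). It shows that in a two-state MDP, every set of at least three actions covering both states contains an action that is not greedy for any policy formed from that set. It follows that PI takes at most as many iterations as there are actions.

### 1.2 Motivation and Contribution

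In that geometry, the coefficients of every action sum to $\gamma-1$. A terminal state adds no policies and no unknown values, but it lets the action vectors leave this hyperplane. We ask how many iterations this freedom can cost.

Let $T_n(k)$ be the largest number of PI iterations on a discounted MDP with $n$ decision states, at most $k$ actions in each, and any finite number of passive states. The maximum also ranges over discount factors, initial policies and tie-breaking. Let $T_n^\circ(k)$ be the same maximum without passive states. The two-state result above gives $T_2^\circ(k)\le2k$. We prove the following.

- **Two decision states** (Theorems 4.1 and 4.2):
$$\big\lfloor\sqrt{k/2}\big\rfloor^3-1\ \le\ T_2(k)\ \le\ 2k^{3/2}+4k.$$
- **Three or more decision states** (Theorems 5.1 and 5.6): for $n\ge3$ and $k\ge2n$,
$$2\big(\lfloor k/n\rfloor-1\big)^{n-1}\ \le\ T_n^\circ(k)\ \le\ T_n(k)\ \le\ 2n^2k^{n-1}.$$

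The main difficulty is the last inequality. Without passive states, the greedy policy depends only on $n-1$ value differences. With a terminal state, each of the $k^n$ policies can be greedy for some value vector, so counting greedy policies gives nothing.

The bounds are tight in $k$ for each fixed $n$. We do not determine the dependence on $n$, and our upper bound improves on $k^n/n$ only when $k$ exceeds a constant multiple of $n^3$.

## 2 Mathematical Setting

### 2.1 Basic MDP Setting

Each action $a$ belongs to one state $\mathrm{st}(a)$ and has a reward and a transition distribution. A passive state has exactly one action. The decision states are $1,\dots,n$.

We identify an action of a decision state with its advantage. By Lemma 3.1 below, this is an affine function of the values $V\in\mathbb R^n$ of the decision states:
$$a(V)=r^a+\sum_{j=1}^n c^a_jV(j),\qquad c^a_j\ge0\ \text{ for }j\ne\mathrm{st}(a),\qquad \sum_jc^a_j<0. \tag{1}$$
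A **system** assigns to each decision state a finite nonempty set of such functions. Actions of one state with the same function are identified. A system is **regular** if all its coefficient sums are equal.

A policy $\pi$ selects an action $\pi^s$ in each state $s$. We write $\pi(V)=(\pi^s(V))_s$, and vector inequalities are componentwise. A matrix with nonpositive off-diagonal entries and positive row sums, or positive column sums, has a nonnegative inverse, by the Neumann series. Hence $\pi$ has a unique zero $V^\pi$, its value, and
$$\pi(U)\ge\pi(V)\quad\Longrightarrow\quad U\le V. \tag{2}$$

The **height** of $V$ is $\ell(V)=\sum_sV(s)$. The **cell** of an action $a$ is the convex set
$$G_a=\{V:\ a(V)\ge0\ \text{ and }\ a(V)\ge b(V)\text{ for every action $b$ of }\mathrm{st}(a)\}.$$

### 2.2 Algorithm

A run of PI is a sequence of policies $\pi_0,\dots,\pi_T$ with values $V_t=V^{\pi_t}$. If no action is positive at $V_t$, the run stops. Otherwise $\pi_{t+1}^s$ is any action of state $s$ that is **greedy** at $V_t$, meaning that it maximizes $a(V_t)$. The number of iterations is $T$.

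Since $\pi_{t-1}(V_{t-1})=0$, property (2) gives, for $1\le t\le T$ and every $s$,
$$V_{t-1}\in G_{\pi_t^s},\qquad V_{t-1}\le V_t,\qquad \ell(V_{t-1})<\ell(V_t).$$

Call an index $t\in\{1,\dots,T\}$ **strict** if every component of $\pi_t(V_{t-1})$ is positive. The next observation is essentially due to Mansour & Singh (1999).

**Lemma 2.1.** *At most $nk^{n-1}$ indices are not strict.*

*Proof.* If $t$ is not strict, some state $q$ has no positive action at $V_{t-1}$. A policy that agrees with $\pi_{t-1}$ outside $q$ is then nonpositive at $V_{t-1}$. By (2) its value is at most $V_{t-1}$, so it does not occur later in the run. Hence $t$ is determined by $q$ and the actions of $\pi_{t-1}$ outside $q$. ∎

## 3 Transformations of the Actions

We first remove the passive states.

**Lemma 3.1.** *PI on a discounted MDP with $n$ decision states is PI on a system with $n$ states. Conversely, after multiplying all actions by one positive constant, every system comes from a discounted MDP with one terminal state, and every regular system comes from a discounted MDP without passive states.*

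*Proof.* The Bellman equations of the passive states do not depend on the policy. They express each passive value as an affine function of the decision values, with nonnegative coefficients of sum at most $1$. Substituting these expressions into the advantages gives (1).

Conversely, scale the system so that $c^a_{\mathrm{st}(a)}>-1$ for all $a$. This does not change any run. Put
$$\gamma=1+\max_a\sum_jc_j^a\in(0,1),\qquad p^a_j=\big(c^a_j+\mathbb 1[j=\mathrm{st}(a)]\big)/\gamma.$$
Send the remaining probability to an absorbing state with reward zero. In a regular system no probability remains. ∎

When the coefficient sums need not agree, actions can also be scaled individually.

**Lemma 3.2.** *Order the actions of each state, and multiply the $i$-th action by $\varepsilon^i$. Policy values do not change. For small $\varepsilon>0$, at every policy value, the first positive action of a state, if there is one, is its unique greedy action.*

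*Proof.* Positive scaling preserves (1), zeros and signs, and there are finitely many policy values. ∎

Finally, we use a special case of the discount transformation $\mathcal J$ of Mustafin et al. (2025b, Theorem 3.1). They apply it to lower the discount factor. We raise the discount factor in order to remove negative coefficients.

**Lemma 3.3.** *Suppose that all coefficient sums equal $-1$ and that (1) holds with one relaxation: for a fixed state $q$, actions of the other states need only satisfy $c_q^a\ge-1/2$. Then the functions $\bar a(V)=a(V)+V(q)/2$ form a regular system, and*
$$\bar a\big(V+V(q)\mathbf 1\big)=a(V).$$

*Proof.* The new coefficient sums are $-1/2$, and the sign conditions hold. The left side of the identity equals $a(V)-V(q)+V(q)$. ∎

## 4 Policy Iteration with Two Decision States

We show that a run splits into $O(k)$ stretches, and that a stretch of length $m$ uses up $m^2$ of the $k^2$ policies.

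**Theorem 4.1.** $T_2(k)\le2k^{3/2}+4k$.

*Proof.* Write an action of state $s$ as
$$a(V)=\lambda_a\big(\varphi_a(V(s'))-V(s)\big),$$
where $s'$ is the other state, $\lambda_a>0$, and $\varphi_a$ is affine. Number the actions of each state in order of nonincreasing $\lambda_a$. Let $\rho_t\in\{1,\dots,k\}^2$ be the pair of numbers of the actions of $\pi_t$.

Call $t\in\{1,\dots,T\}$ *exceptional* if some action of $\pi_t$ is never used again, or if $t<T$ and $t+1$ is not strict. By Lemma 2.1 there are at most $4k$ exceptional indices, and $T$ is one of them.

Let $t$ be nonexceptional. We claim that for both states $s$,
$$b(V_t)\le0\quad\text{for every action $b$ of $s$ numbered at most }\rho_t(s). \tag{3}$$
Let $a=\pi_t^s$, so that $\lambda_b\ge\lambda_a$. On $G_a$ we have $b\le a$ and $a\ge0$. Therefore $b/\lambda_b\le a/\lambda_a$ there, that is, $\varphi_b\le\varphi_a$. The cell $G_a$ contains $V_{t-1}$, and also $V_{t'-1}$ for some $t'>t$. Since
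$$V_{t-1}(s')\le V_t(s')\le V_{t'-1}(s'),$$
we obtain $\varphi_b(V_t(s'))\le\varphi_a(V_t(s'))=V_t(s)$. This proves (3).

The claim has two consequences. First, since $t+1$ is strict, both coordinates of $\rho_{t+1}$ exceed those of $\rho_t$. Second, no $t'>t$ has $\rho_{t'}\le\rho_t$, because (2) and (3) would give $V_{t'}\le V_t$.

Split the nonexceptional indices into maximal intervals. There are at most $4k$ of them. To an interval $[t_0,t_1]$ with $m$ indices, attach the box
$$\{\rho\in\mathbb Z^2:\ \rho_{t_0}\le\rho\le\rho_{t_1}\}.$$
By the first consequence, it has at least $m^2$ points. By the second, boxes of different intervals are disjoint. Hence $\sum m^2\le k^2$, and Cauchy–Schwarz gives $\sum m\le\sqrt{4k}\cdot k$. ∎

**Theorem 4.2.** *For every $d\ge2$, there is an MDP with two decision states, one terminal state and at most $2d^2$ actions per state on which PI takes at least $d^3-1$ iterations.*

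*Proof.* Put $D=d^2$, and use the coordinates $x=2V(1)-V(2)$ and $y=2V(2)-V(1)$. State 1 has the ordered list of actions
$$A_h=h-x\quad(1\le h<D),\qquad\text{then}\qquad A'_j=Dj-x-\tfrac y2\quad(0\le j<d).$$
The list of state 2 consists of blocks $j=0,\dots,d-1$. Block $j$ is
$$B_{j,l}=2Dj+\tfrac l{2d}-y\quad(0\le l<d),\qquad\text{then}\qquad B'_{j,i}=2Dj+\tfrac{id-x}2-y\quad(1\le i<d).$$
These functions satisfy (1), since $x+y/2=\frac32V(1)$ and $y+x/2=\frac32V(2)$. By Lemmas 3.1 and 3.2, we may assume that PI selects the first positive action of each list.

For $0\le j,i,l<d$ and $h=id+l$, let $P_{j,h}$ be the point
$$(x,y)=\big(h,\ 2Dj+\tfrac l{2d}\big).$$
The policy $(A'_0,B_{0,0})$ has value $P_{0,0}$. We show that PI visits these $d^3$ points in lexicographic order.

Consider a point $P_{j,h}$ other than the last. In state 1, the first positive action is $A_{h+1}$ if $h<D-1$. If $h=D-1$, no action $A_{h'}$ is positive, and
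$$A'_{j'}=D(j'-j-1)+1-\tfrac l{4d}$$
is first positive for $j'=j+1$.

In state 2, every action of an earlier block is at most $-2D+D/2<0$. If $l<d-1$, the first positive action is $B_{j,l+1}$. If $l=d-1$, no action $B_{j,l'}$ is positive, and
$$B'_{j,i'}=\tfrac{(i'-i-1)d}2+\tfrac1{2d}.$$
The first positive action is then $B'_{j,i+1}$ if $i<d-1$, and $B_{j+1,0}$ otherwise. So the next step is as follows.

| Case | Next policy | Its value |
|---|---|---|
| $l<d-1$ | $(A_{h+1},B_{j,l+1})$ | $P_{j,h+1}$ |
| $l=d-1,\ i<d-1$ | $(A_{h+1},B'_{j,i+1})$ | $P_{j,h+1}$ |
| $l=i=d-1$ | $(A'_{j+1},B_{j+1,0})$ | $P_{j+1,0}$ |

In each case PI reaches the next point. ∎

## 5 Analysis for Three or More Decision States

### 5.1 Our Approach

Each policy $\sigma$ defines a cone $Q_\sigma=\{V:\sigma(V)\le0\}$ with apex $V^\sigma$. An action of $\sigma$ can be selected again at a strict index only after the run has left this cone. If the run is much longer than $k^{n-1}$, most combinations of $n-1$ actions that it uses occur repeatedly. By convexity of the cells, these repetitions will force the step that leaves some cone to land inside it, which is a contradiction.

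We use coordinates adapted to the cone. By (2), there are vectors $w_1,\dots,w_n\ge0$ of height $1$ such that moving along $w_j$ strictly decreases $\sigma^j$ and leaves the other actions of $\sigma$ unchanged. Write
$$V=V^\sigma+\sum_j\xi_j(V)\,w_j,\qquad\text{so that}\qquad\ell(V)=\ell(V^\sigma)+\sum_j\xi_j(V).$$
Each **cone coordinate** $\xi_j$ is a negative multiple of $\sigma^j$, and $Q_\sigma=\{\xi\ge0\}$.

*Every* action $a$ of state $s$ strictly decreases along $w_s$. Otherwise the policy $\tau$ obtained from $\sigma$ by choosing $a$ at $s$ would satisfy $\tau(V+w_s)\ge\tau(V)$, and (2) would give $w_s\le0$.

### 5.2 Convergence Analysis

**Theorem 5.1.** *For all $n\ge3$ and all $k$, we have $T_n(k)\le2n^2k^{n-1}$.*

Fix a run. The **exit time** $e(i)$ is the first $t>i$ with $V_t\notin Q_{\pi_i}$, if there is one.

**Lemma 5.2.** *Suppose that $i<i'$, that $i'$ is strict, and that $\pi_i$ and $\pi_{i'}$ share an action. Then $e(i)$ exists and $e(i)\le i'-1$.*

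*Proof.* The shared action is zero at $V_i$ and positive at $V_{i'-1}$. ∎

We now discard indices in stages. Let $I_0$ be the set of strict indices. Let $I_1$ consist of those $i\in I_0$ such that, for every state $q$, some later $i'\in I_0$ has $\pi_{i'}=\pi_i$ outside $q$. By Lemma 5.2, every $i\in I_1$ has an exit time.

Call a state $s$ **active** for $i\in I_1$ if $\pi^s_{e(i)}\ne\pi^s_i$. For each active $s$ and each $q\ne s$, give $i$ the **label**
$$\Big(s,\ q,\ \pi^s_{e(i)},\ (\pi_i^j)_{j\ne s,q}\Big).$$
There are at most $n(n-1)k^{n-1}$ possible labels. Define
$$I_2=\{i\in I_1:\text{ every label of $i$ is also a label of an earlier index in }I_1\},$$
$$I_3=\{i\in I_2:\text{ every label of $i$ is also a label of a later index in }I_2\}.$$
An index in $I_0\setminus I_1$ is the last occurrence in $I_0$ of some choice of actions in $n-1$ states. An index in $I_1\setminus I_2$ is the first occurrence of a label in $I_1$, and an index in $I_2\setminus I_3$ is the last occurrence of a label in $I_2$. Together with Lemma 2.1, this gives
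$$T-|I_3|\le2nk^{n-1}+2n(n-1)k^{n-1}=2n^2k^{n-1}. \tag{4}$$

Because $n\ge3$, the policies at two indices with a common label share an action. So Lemma 5.2 gives
$$i<i'\text{ have a common label}\quad\Longrightarrow\quad e(i)\le i'-1. \tag{5}$$
This is the only place where $n\ge3$ is used.

In the next three lemmas, $\sigma=\pi_i$ has cone coordinates $\xi$ and directions $w_j$. We put $t=e(i)$ and $W=V_{t-1}$. For an active state $s$, we write
$$a=\pi_t^s,\qquad u=\sigma^s-a=u_0-\sum_j\beta_j\xi_j.$$
Then $W\in Q_\sigma\cap G_a$. Moreover, $u\le0$ on $G_a$, and $u\ge0$ on $G_{\sigma^s}$, which contains $V_{i-1}$. Since $i$ is strict, every $\xi_j(V_{i-1})$ is negative.

**Lemma 5.3.** *If $i\in I_1$ and $s$ is active, then $\beta_s>0$ and $\beta_s>\beta_j$ for all $j\ne s$.*

*Proof.* Let $\beta=\max_j\beta_j$. We have $u(W)\le0\le u(V_{i-1})$, and $\xi_j(W)>\xi_j(V_{i-1})$ for all $j$. If $\beta\le0$, these inequalities force all $\beta_j$ to vanish, and then $u_0=0$. This is impossible because $s$ is active. So $\beta>0$.

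Suppose that $\beta_q=\beta$ for some $q\ne s$. Take a later strict index $i'$ with $\pi_{i'}=\sigma$ outside $q$, and put $P=V_{i'-1}$. Then $P\in G_{\sigma^j}$ for every $j\ne q$. In particular, $u(P)\ge0$, and $\xi_j(P)\le0\le\xi_j(W)$ for $j\neq q$. The function
$$u+\beta\ell=\text{const}+\sum_{j\ne q}(\beta-\beta_j)\xi_j$$
is therefore no larger at $P$ than at $W$. But $u(P)\ge0\ge u(W)$, and $\ell(P)>\ell(W)$ by Lemma 5.2. This is a contradiction. ∎

Earlier repetitions of the labels now place a point of $G_a$ on an axis of the cone.

**Lemma 5.4.** *If $i\in I_2$ and $s$ is active, there is a point $X\in G_a$ with $\sigma^j(X)=0$ for all $j\ne s$ and $\ell(X)>\ell(V_{i-1})$.*

*Proof.* By Lemma 5.3, the function $\psi=\ell+u/\beta_s$ has the form
$$\psi=\psi(V_i)+\sum_{j\ne s}\omega_j\xi_j,\qquad\omega_j=1-\beta_j/\beta_s>0.$$
It satisfies
$$\psi\le\ell\ \text{ on }G_a,\qquad\psi(V_i)>\psi(V_{i-1})\ge\ell(V_{i-1}). \tag{6}$$

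For each $q\ne s$, take an earlier $i_q\in I_1$ that has the $(s,q)$-label of $i$, and put $U_q=V_{e(i_q)-1}$. Then $U_q\in G_a\cap Q_{\pi_{i_q}}$, so $\xi_j(U_q)\ge0$ for $j\ne s,q$. By (5), $\ell(U_q)<\ell(V_{i-1})$. Hence (6) gives $\psi(U_q)<\psi(V_i)$.

The matrix $B=\big(-\omega_j\xi_j(U_q)\big)_{j,q\ne s}$ thus has nonpositive off-diagonal entries and positive column sums. So $B^{-1}\ge0$, and
$$\mu=B^{-1}\big(\omega_j\xi_j(W)\big)_{j\ne s}\ge0.$$
The convex combination
$$X=\frac{W+\sum_q\mu_qU_q}{1+\sum_q\mu_q}$$
lies in $G_a$ and has $\xi_j(X)=0$ for $j\ne s$. By (6), $\ell(X)\ge\psi(X)=\psi(V_i)>\ell(V_{i-1})$. ∎

Later repetitions then control a facet of the cone, up to a height beyond that of $V_t$.

**Lemma 5.5.** *If $i\in I_3$, there is $H>\ell(V_t)$ such that for every state $s$,*
$$Y\in Q_\sigma,\quad\sigma^s(Y)=0,\quad\ell(Y)\le H\quad\Longrightarrow\quad\pi_t^s(Y)\ge0.$$

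*Proof.* The implication is trivial if $s$ is not active. For each active $s$ and each $q\ne s$, take a later $i'\in I_2$ that has the $(s,q)$-label of $i$. Lemma 5.4 applied to $i'$, together with (5), gives a point $X_q\in G_a$ with
$$\sigma^j(X_q)=0\quad(j\ne s,q),\qquad\ell(X_q)>\ell(V_{i'-1})\ge\ell(V_t).$$
Let $H$ be the smallest of the heights $\ell(X_q)$ over all such pairs $(s,q)$.

Fix an active $s$, and let $X$ be the point given by Lemma 5.4 for $i$ itself. The action $a$ is nonnegative at $X$ and at each $X_q$. Move these points forward along $w_s$ until $a$ vanishes, and call the results $Z$ and $Z_q$. This motion preserves $\sigma^j$ for $j\ne s$ and does not decrease $\ell$. It does not increase $u$, since $\beta_s>0$. As $u=\sigma^s$ wherever $a=0$, we get
$$\sigma^s(Z)\le0,\qquad\sigma^s(Z_q)\le0\quad(q\ne s). \tag{7}$$

Suppose that $Y$ satisfies the hypotheses but $a(Y)<0$. Move it backward along $w_s$ to the point $Y'$ where $a$ vanishes. Then
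$$\sigma^s(Y')>0,\qquad\sigma^j(Y')\le0\quad(j\ne s),\qquad\ell(Y')<H.$$

Let $\tau$ be $\sigma$ with its action at $s$ replaced by $a$, and let $\zeta$ be the cone coordinates of $\tau$. The point $Z=V^\tau$ is their origin. All coordinates of $Z_q$ vanish except the $q$-th, which equals $\ell(Z_q)-\ell(Z)\ge H-\ell(Z)$. The point $Y'$ has $\zeta_s=0$, and its other coordinates are nonnegative with sum less than $H-\ell(Z)$.

So $Y'$ is a convex combination of $Z$ and the points $Z_q$. By (7), $\sigma^s(Y')\le0$, a contradiction. ∎

*Proof of Theorem 5.1.* By (4), it suffices to show that $I_3$ is empty. Suppose that $i\in I_3$, and keep the notation above.

Let $Y^*$ be the optimal value of the subsystem consisting of the actions of $\sigma$ and $\pi_t$. Thus
$$\max\{\sigma^s(Y^*),\pi_t^s(Y^*)\}=0\quad\text{for every }s.$$
Then $Y^*\in Q_\sigma$, and $Y^*\ge V_t$ by (2). Since $V_t\notin Q_\sigma$, we have $\ell(Y^*)>\ell(V_t)>\ell(V_i)$. Choose a point $Y$ on the segment $[V_i,Y^*]\subset Q_\sigma$ with
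$$\ell(V_t)<\ell(Y)\le H.$$

We check that $\pi_t^s(Y)\ge0$ for every $s$. If $\sigma^s(Y^*)=0$, then $\sigma^s(Y)=0$ and Lemma 5.5 applies to $Y$. Otherwise $\pi_t^s(Y^*)=0$. Lemma 5.5 applied to $V_i$ gives $\pi_t^s(V_i)\ge0$, so $\pi_t^s$ is nonnegative on the whole segment.

Now (2) gives $Y\le V_t$, which contradicts $\ell(Y)>\ell(V_t)$. ∎

**Note:** The proofs of Theorems 4.1 and 5.1 use only (2) and the negativity of $c^a_{\mathrm{st}(a)}$. They therefore cover action-dependent discount factors, and total-reward MDPs in which every policy terminates with probability one. By Lemma 3.2, they also cover the rule that switches every improvable state to its improving action of least index.

The exponent in Theorem 5.1 cannot be lowered, even without passive states.

**Theorem 5.6.** *For $n\ge2$ and $k\ge2n$, we have $T_n^\circ(k)\ge2(\lfloor k/n\rfloor-1)^{n-1}$.*

*Proof.* See Appendix A. ∎

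## 6 Conclusion

With a fixed number $n$ of decision states, the worst case of Policy Iteration is $\Theta(k^{3/2})$ for $n=2$ and $\Theta(k^{n-1})$ for $n\ge3$. The linear two-state bound therefore survives neither a terminal state nor a third decision state. The best constants, as functions of $n$, remain open.

# Supplementary Materials

## A Proof of Theorem 5.6

Each added state makes the existing states repeat their run, in the spirit of Klee & Minty (1972). During a repetition, the new state keeps switching between two actions that make little progress. Delaying a useful switch in this way is the idea behind the deceleration lanes of Friedmann (2009) and Fearnley (2010).

A **path of length $T$** is a sequence of policies $\pi_0,\dots,\pi_T$ with values $W_0,\dots,W_T$ such that:

- $\pi_{t+1}$ is the unique greedy policy at $W_t$ for each $t<T$;
- the differences $x_t=W_t(1)-W_t(2)$ satisfy $(-1)^tx_t>0$.

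Consecutive values differ, so a path is an initial part of a run of PI. An index $t$ is a **record** if $|x_t|<|x_{t'}|$ for all $t'<t$. We scale regular systems so that all coefficient sums equal $-1$.

### A.1 Two States

**Lemma A.1.** *For every $T$, some regular two-state system with $T+1$ actions per state has a path of length $T$ in which every index is a record.*

*Proof.* On $[-\frac14,\frac14]$, the functions $A(x)=x^2-x$ and $B(x)=x+x^2-x^3$ are strictly convex, with $A'<0<B'$. Put
$$x_{-1}=-\tfrac14,\qquad x_t=-\frac{2x_{t-1}^3}{3-3x_{t-1}^2}.$$
These numbers alternate in sign and strictly decrease in absolute value. For $0\le t\le T$, let $A_t$ and $B_t$ be the tangent lines of $A$ and $B$ at $x_{t-1}$. Define
$$\pi_t^1(V)=A_t\big(V(1)-V(2)\big)-V(1),\qquad\pi_t^2(V)=B_t\big(V(1)-V(2)\big)-V(2).$$
These actions form a regular system. At the value of $\pi_t$, the difference $x=V(1)-V(2)$ solves $x=A_t(x)-B_t(x)$, which gives $x=x_t$. By strict convexity, $\pi_{t+1}$ is the unique greedy policy there. ∎

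### A.2 Adding a State

**Lemma A.2.** *Suppose that a regular system has a path of length $T$, that $L$ is even with $2\le L\le T$, and that the indices $L-1,\dots,T$ are records. Let $K\ge1$. Then there is a regular system with one more state that has a path of length $T+(K-1)L$, in which every index from $KL$ on is a record. The new state has $2K$ actions, and each old state gains $K-1$ actions.*

*Proof.* Choose $\theta$ with $|x_{L-1}|<\theta<\min_{t<L-1}|x_t|$, and put $\sigma=\pi_L$. Choose $C$ so large that the point $\widetilde W=W_0-C\mathbf 1$ satisfies $\delta_s:=\sigma^s(\widetilde W)>0$ for every $s$. By regularity, the unique greedy policy at $\widetilde W$ is still $\pi_1$.

**Actions.** Write a value vector as $(W,g)$, where $g$ is the value of the new state. All limits below are taken as a parameter $M$ tends to infinity. Put
$$\Lambda_K=M^{K+1},\qquad\Lambda_j=\Lambda_{j+1}M^{j+1}/\theta\quad(1\le j<K).$$
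Keep the old actions. Give the new state the actions
$$b_{j,i}=\Lambda_j\big(M^j+W(i)-g\big)-g\qquad(1\le j\le K,\ i=1,2),$$
and give each old state $s$ the additional actions
$$f_{j,s}=\sigma^s(W)+\frac1{j\sqrt M}+\delta_sM^{-j}\big(W(s)-g\big)\qquad(2\le j\le K).$$
All coefficient sums are $-1$. The only violations of (1) are the coefficients of $g$ in the $f_{j,s}$, and these tend to zero. Lemma 3.3 removes them while preserving advantages and value differences. It therefore suffices to find the path for the functions as written.

**Policies.** The path has rounds $j=1,\dots,K$. Round $j$ consists of policies $\pi_{j,t}$, where $0\le t<L$ if $j<K$, and $0\le t\le T$ if $j=K$.

Let $i(t)=2$ for even $t$ and $i(t)=1$ for odd $t$. Thus $i(t)$ indexes the smaller of $W_t(1)$ and $W_t(2)$. In the new state, $\pi_{j,t}$ uses $b_{j,i(t)}$. In the old states it uses:

- $\pi_0$, if $t=0$ and $j=1$;
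- $(f_{j,s})_s$, if $t=0$ and $j\ge2$;
- $\pi_t$, if $t\ge1$, except that for $j<K$ any action $\sigma^s$ occurring in $\pi_t$ is replaced by $f_{j+1,s}$.

**Values.** In round $j$, substitute $g=M^j+h$. As affine functions of $(W,h)$,
$$f_{j,s}\to\sigma^s-\delta_s,\qquad f_{j+1,s}\to\sigma^s,\qquad b_{j,i}/\Lambda_j\to W(i)-h.$$
The limiting equations of each policy are nonsingular. So the value of $\pi_{j,t}$ has $g=M^j+O(1)$ and $W=W_t+o(1)$, with $\widetilde W$ in place of $W_0$ when $j\ge2$. We now find the greedy actions at this point, for $(j,t)\ne(K,T)$.

**Old states.** Among the old actions of $s$, the action $\pi^s_{t+1}$ is best by a margin bounded away from zero. For the added actions,
$$f_{l,s}-\sigma^s=\frac1{l\sqrt M}-\big(\delta_s+o(1)\big)M^{j-l}.$$
This difference is negative for $l\le j$. For $l>j$ it is positive, tends to zero, and is uniquely largest at $l=j+1$. The unique greedy action is therefore $f_{j+1,s}$ if $j<K$ and $\pi^s_{t+1}=\sigma^s$, and $\pi^s_{t+1}$ otherwise.

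**New state.** Within each pair $b_{l,1},b_{l,2}$, the action $b_{l,i(t+1)}$ is strictly better. Since $b_{j,i(t)}=0$, we have
$$b_{j,i(t+1)}=\Lambda_j\big(|x_t|+o(1)\big).$$
The actions with $l<j$ are negative. For $l>j$,
$$b_{l,i}=\Lambda_lM^l\big(1+o(1)\big)=\Lambda_{l-1}\big(\theta+o(1)\big),$$
which is $o(\Lambda_j)$ when $l>j+1$. By the choice of $\theta$, the unique greedy action is $b_{j,i(t+1)}$, except when $j<K$ and $t=L-1$. In that case it is $b_{j+1,i(L)}=b_{j+1,i(0)}$.

For large $M$, PI therefore visits the policies $\pi_{j,t}$ in lexicographic order. Their value differences converge to $K-1$ copies of $(x_0,\dots,x_{L-1})$ followed by $(x_0,\dots,x_T)$. This sequence alternates in sign because $L$ is even, and its indices from $KL$ on are records. Both properties are strict inequalities, so they hold for large finite $M$. ∎

### A.3 Counting

Let $K=\lfloor k/n\rfloor-1$. Start from Lemma A.1 with $L=2K$ and $T=2K+2(n-2)$. Apply Lemma A.2 a total of $n-2$ times, replacing $L$ by $KL+2$ after each application. Each application lowers $T-L$ by $2$, so the hypotheses continue to hold. At the end, $T=L\ge2K^{n-1}$.

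Every state has at most
$$(2K+2n-3)+(n-2)(K-1)=nK+n-1\le k$$
actions. By Lemma 3.1, the resulting regular system is a discounted MDP with $n$ states and no passive states. ∎
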